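\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\dworld}{D_{\mathrm{world}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\mparagraph}[1]{\par\medskip\noindent\textbf{#1}\ \ }

\title{Hallucination at the Full Missing-Mass Rate:\\ Sharp Bounds without Regular Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai and Vempala (STOC 2024) proved that a calibrated language model hallucinates at a rate of at least about the missing mass of its training data. Under their two basic assumptions, Sparsity and Regular Facts, their error term grows linearly with the size of the corpus, and they need a third assumption, Regular Probabilities, to prevent this. Das and Srivastava (2026) dispensed with the third assumption by passing through the model's innovation rate, but had to divide the missing mass by the number of facts. We show that neither price need be paid. If at most an $\eps$ fraction of all statements are facts, then under Regular Facts alone the hallucination rate is at least the whole missing mass, less the miscalibration and an error whose expectation is at most $\eps(2+\ln(1/\eps))$, at every corpus size. The error $\eps\ln(1/\eps)$ is asymptotically optimal, including its leading constant. We also prove a sharp bound conditioned on an arbitrary corpus, which implies the corresponding bounds of both earlier papers.
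\end{abstract}

\section{Introduction}

Language models produce plausible falsehoods, and part of the reason is statistical. A finite corpus leaves many true statements unseen. A model that reserves probability for them, without being able to tell which they are, will spend most of that probability on false statements.

\citet{KV} made this argument precise. In their framework a document distribution $p$ on a set $\Omega$ of statements is drawn at random. Its support, of size at most $K$, is the set of facts, and the complement $H$ is the set of hallucinations. A model sees $n$ samples from $p$ and outputs a distribution $g$. Writing $U$ for the set of unseen statements, one wants to bound the \emph{hallucination rate} $g(H)$ from below by the \emph{missing mass} $p(U)$, allowing for the model's miscalibration $\Mis(g,p)$. The basic hypothesis, \emph{Regular Facts}, is that all unseen statements have the same posterior probability of being true. Under it, Kalai and Vempala's argument gives, with probability at least $1-\delta$,
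\begin{equation}\label{eq:kv}
g(H)\ge p(U)-\Mis(g,p)-\frac{K(n+1)}{\delta|U|}.
\end{equation}
This says nothing once $n\ge|U|/K$. They replace $n+1$ by $2$ under the further hypothesis of \emph{Regular Probabilities}, which requires all unseen statements to have the same expected frequency too.

\citet{DS} approached the problem through the \emph{innovation rate} $g(U)$. They showed that nearly all innovation is hallucination, and that a calibrated model innovates at rate at least $p(U)/(K+1)$. This yields, without Regular Probabilities,
\begin{align}
g(H)&\ge\frac{p(U)}{K+1}-\Mis(g,p)-\frac1{\delta|U|}
&&\text{with probability at least }1-\delta,\label{eq:ds1}\\
g(H)&\ge\frac{p(U)}{(K+1)^2}-\frac{\Mis(g,p)}{K+1}
&&\text{with probability at least }1-K/|U|\label{eq:ds2}
\end{align}
(their Corollaries 4.4 and 4.5; the first is for $\delta>K/|U|$).\footnote{We quote \eqref{eq:kv} in the form given in Corollary 2.8 of \citet{DS}. The original, Corollary 2 of \citet{KV}, uses the Good--Turing estimate in place of $p(U)$. In \citet{DS}, all of \eqref{eq:kv}--\eqref{eq:ds2} are conditioned on the corpus.} The corpus size has disappeared, but in a world with a billion facts the guaranteed hallucination rate is now below one in a billion.

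\mparagraph{Contributions}
These results leave a basic question open. On a large corpus, does Regular Facts force a calibrated model to hallucinate at the rate of the missing mass, or only at a tiny fraction of that rate?

We show that it forces the full rate. Let $\eps:=K/|\Omega|$. Our main result (Theorem~\ref{thm:main}) is that for every $n$, with probability at least $1-\delta$ over the document distribution and the corpus,
\begin{equation}\label{eq:main}
g(H)\ge p(U)-\Mis(g,p)-\frac{\eps\,(2+\ln(1/\eps))}{\delta}.
\end{equation}
For example, take $K=n=10^9$, $\eps=10^{-6}$ and $\delta=0.01$. Then \eqref{eq:kv} is vacuous and the right side of \eqref{eq:ds1} is below $10^{-9}$, while \eqref{eq:main} gives $g(H)\ge p(U)-\Mis(g,p)-0.0016$.

The logarithm cannot be removed. The largest possible expected error is $(1+o(1))\,\eps\ln(1/\eps)$ as $\eps\to0$ (Theorem~\ref{thm:log}). In the worst case, then, Regular Probabilities is worth exactly a factor of order $\ln(1/\eps)$ in the error term.

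We next ask what holds conditioned on an arbitrary corpus, however unlikely. Here \eqref{eq:main} can fail, and we find the right replacement. If the corpus has $m$ distinct statements and each unseen statement is true with posterior probability $q\le\eps$, then with posterior probability at least $1-\delta$,
\[
g(H)\ge\frac{\delta-q}{\delta+qm}\,\bigl(p(U)-\Mis(g,p)\bigr)
\]
for every $\delta\in(q,1)$ (Theorem~\ref{thm:every}). This one inequality implies all of \eqref{eq:kv}--\eqref{eq:ds2}, and improves the factor $1/(K+1)^2$ in \eqref{eq:ds2} to $1/(2K-1)$. Proposition~\ref{prop:every-tight} gives matching examples.

Finally, Das and Srivastava allow calibration to be measured with a partition that depends on the unknown $p$. In that generality, with high probability over the corpus, we replace their factor $1/(K+1)$ by one that is free of $K$ and decays only logarithmically with the missing mass, and we show that its order is optimal (Theorem~\ref{thm:all}).

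\mparagraph{Related Work}
The closest works are the two above. From \citet{DS} we take the plan of passing through the innovation rate, the first-moment bound of Lemma~\ref{lem:markov}, and the cell-by-cell treatment of a coarsening. Separating frequent from rare outcomes, and using negative association, are standard in the study of the missing mass \citep{MS,MO}. The new step in our main bound is to treat the rare outcomes by conditioning on the corpus and the frequent ones by conditioning on the document distribution.

\citet{KNVZ} prove a singleton-rate bound that allows prompts and uses a weaker notion of calibration. It concerns a specific world, with a fixed prompt distribution and independent uniformly random answers, whereas we allow any dependence among facts and frequencies that is consistent with Regular Facts. \citet{MK} test the Kalai--Vempala bound experimentally. Other explanations of hallucination rest on limited memory \citep{GL}, on learnability \citep{WGS}, and on the tension between validity and breadth \citep{KMV} in the model of generation introduced by \citet{KM}.

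\section{The Kalai--Vempala Framework}\label{sec:framework}

\mparagraph{Notation}
We use the notation of \citet{DS}. Fix a finite set $\Omega$ of statements and a corpus size $n\ge1$. A document distribution $p$ on $\Omega$ is drawn from a meta-distribution $\dworld$. Its support $F$ is the set of facts, and $H:=\Omega\setminus F$. The corpus $X$ consists of $n$ independent draws $x_1,\dots,x_n$ from $p$. We write $O$ for the set of statements occurring in $X$, and $U:=\Omega\setminus O$. A language model is any map $\mathcal A$ from finite multisets over $\Omega$ to distributions on $\Omega$, and $g:=\mathcal A(X)$. For a function $w$ on statements, $w(S)$ means $\sum_{y\in S}w(y)$. Since $O\subseteq F$,
\begin{equation}\label{eq:split}
g(H)=g(U)-g(F\cap U).
\end{equation}
Probabilities and expectations are over the pair $(p,X)$ unless we say otherwise.

\subsection{Regularity Assumptions}

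\begin{assumption}[$K$-Sparsity]
Almost surely $|F|\le K$, where $\eps:=K/|\Omega|<1$.
\end{assumption}

\begin{assumption}[Regular Facts]
For each corpus $X$ of size $n$ with positive probability, the number $q=q(X):=\Pr[y\in F\mid X]$ is the same for all $y\in U$.
\end{assumption}

Regular Probabilities, which we do not assume, asks the same of $\E[p(y)\mid X]$. As in Definitions 3 and 4 of \citet{KV}, these conditions refer to the given corpus size. Appendix~\ref{app:regular} discusses weaker and stronger versions. Our lower bounds on hallucination use the assumptions through the following lemma.

\begin{lemma}[after Theorem 4.1 of \citealp{DS}]\label{lem:markov}
Assume $K$-Sparsity and Regular Facts. Then $q\le(K-|O|)/|U|\le\eps$. If $w:U\to[0,\infty)$ is determined by $X$, then for every $\delta>0$,
\[
\E[w(F\cap U)\mid X]\le q\,w(U)
\qquad\text{and}\qquad
\Pr\Bigl[w(F\cap U)>\frac q\delta\,w(U)\Bigm|X\Bigr]\le\delta .
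\]
\end{lemma}
\begin{proof}
We have $q|U|=\E[\,|F\cap U|\mid X]\le K-|O|$, and $(K-|O|)/(|\Omega|-|O|)\le K/|\Omega|$. The other two claims are linearity of expectation and Markov's inequality.
\end{proof}

Taking $w=g$ in \eqref{eq:split} shows that innovation implies hallucination:
\begin{equation}\label{eq:inn-hall}
\Pr\bigl[g(H)\ge(1-q/\delta)\,g(U)\bigm|X\bigr]\ge1-\delta.
\end{equation}

\mparagraph{(Mis)calibration}
For a partition $\Pi$ of $\Omega$, the \emph{coarsening} $p^\Pi$ gives each statement in a cell $B\in\Pi$ the probability $p(B)/|B|$. With $\mathcal B_g$ the partition into level sets of $g$, the \emph{miscalibration} is
\[
\Mis(g,p):=\tv{g-p^{\mathcal B_g}}=\max_{S\subseteq\Omega}\bigl|g(S)-p^{\mathcal B_g}(S)\bigr|.
\]
The partition $\mathcal B_g$ is determined by $X$. So is any partition obtained by binning the values of $g$, such as the adaptive bins of \citet{KV}.

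\section{Innovation and Missing Mass}\label{sec:innovation}

The step \eqref{eq:inn-hall} from innovation to hallucination loses almost nothing. The factor $K+1$ in \eqref{eq:ds1} comes from the other step, the inequality $p^\Pi(U)\ge p(U)/(K+1)$ that underlies Proposition 4.3 of \citet{DS}. That inequality is nearly tight when a single very frequent unseen fact shares its cell with all the observed statements. But a very frequent fact is rarely unseen. For any $p$ and $\tau\ge0$,
\begin{equation}\label{eq:heavy}
\E\Bigl[\sum_{y\in U:\ p(y)>\tau}p(y)\Bigm|p\Bigr]
=\sum_{y:\ p(y)>\tau}p(y)(1-p(y))^n\le e^{-n\tau}.
\end{equation}

\subsection{Partitions Determined by the Corpus}

By \eqref{eq:heavy}, a coarsening can move much mass out of $U$ only by placing \emph{many} unseen facts in cells that are rich in observed statements. Such cells have room for few unseen statements, and Regular Facts prevents a partition that knows only the corpus from filling that room with facts.

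\begin{theorem}[Innovation rate is at least the missing mass]\label{thm:innov}
Assume $K$-Sparsity and Regular Facts, and let $\beta:=\eps\,\E[|O|]/n\le\eps\min\{1,K/n\}$. For every partition $\Pi$ determined by $X$ there is a random variable $Z\ge0$ with $\E[Z]\le\beta\ln(e/\beta)$ such that every language model satisfies
\[
g(U)\ge p(U)-\tv{g-p^\Pi}-Z .
\]
\end{theorem}
\begin{proof}
For $y\in U$ in the cell $B$, put $w(y):=|B\cap O|/|B|\in[0,1]$. These weights are determined by $X$, and
\begin{equation}\label{eq:budget}
w(U)=\sum_{B\in\Pi}\frac{|B\cap U|\,|B\cap O|}{|B|}\le|O|.
\end{equation}
Let $Z:=\sum_{y\in U}w(y)p(y)$. Then
\[
g(U)+\tv{g-p^\Pi}\ge p^\Pi(U)=\sum_{B\in\Pi}p(B)\frac{|B\cap U|}{|B|}
\ge\sum_{B\in\Pi}p(B\cap U)\Bigl(1-\frac{|B\cap O|}{|B|}\Bigr)=p(U)-Z.
\]
Since $p$ vanishes outside $F$ and $w\le1$, for every $\tau\ge0$ we have
\[
Z\le\tau\,w(F\cap U)+\sum_{y\in U:\ p(y)>\tau}p(y).
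\]
For the first term, condition on $X$. By Lemma~\ref{lem:markov} and \eqref{eq:budget}, its expectation is at most $\tau\eps\,\E[|O|]=n\tau\beta$. For the second term, condition on $p$. By \eqref{eq:heavy}, its expectation is at most $e^{-n\tau}$. Choosing $n\tau=\ln(1/\beta)$ gives $\E[Z]\le\beta\ln(1/\beta)+\beta$.
\end{proof}

\subsection{Arbitrary Partitions}

A partition that depends on $p$ can seek out the unseen facts, so the argument above does not apply to it. Even then, the loss need not depend on $K$.

\begin{theorem}[All coarsenings at once]\label{thm:all}
Fix any distribution $p$ on $\Omega$, any $\delta\in(0,1)$ and any $L\ge e^5$. With probability at least $1-\delta$ over $X$, every partition $\Pi$ of $\Omega$ satisfies
\[
p^\Pi(U)\ \ge\ \Gamma:=\frac{\ln L}{25L}\Bigl(p(U)-\frac{4e^{-L}}{\delta}\Bigr)-\frac{\ln(4/\delta)}{n}.
\]
For fixed $\delta$, the factor $(\ln L)/(25L)$ cannot be replaced by one of larger order as $L\to\infty$.
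\end{theorem}

To cover missing masses down to a level $\alpha$, it suffices to take $L=\max\{e^5,\ln(8/(\alpha\delta))\}$. The proof is in Appendix~\ref{app:proofs}.

\section{Lower Bounds on Hallucination Rate via Missing Mass}\label{sec:rates}

We now turn to the hallucination rate, first for a random corpus and then for an arbitrary one.

\subsection{A Bound with the Full Missing Mass}

\begin{theorem}[Main theorem]\label{thm:main}
Assume $K$-Sparsity and Regular Facts. Let $\mathcal A$ be any language model, $\Pi$ any partition determined by $X$, and $\beta$ as in Theorem~\ref{thm:innov}. Then
\[
\E\Bigl[\bigl(p(U)-\tv{g-p^\Pi}-g(H)\bigr)_+\Bigr]\le\eps+\beta\ln\frac e\beta\le\eps\Bigl(2+\ln\frac1\eps\Bigr).
\]
In particular, for every $\delta\in(0,1)$,
\[
\Pr\Bigl[g(H)\ge p(U)-\Mis(g,p)-\frac{\eps\,(2+\ln(1/\eps))}{\delta}\Bigr]\ge1-\delta.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:split} and Theorem~\ref{thm:innov},
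\[
p(U)-\tv{g-p^\Pi}-g(H)\le g(F\cap U)+Z.
\]
The right side is nonnegative, and $\E[g(F\cap U)]\le\eps$ by Lemma~\ref{lem:markov}. This gives the first inequality. The second holds because $\beta\le\eps$ and $x\ln(e/x)$ is increasing on $(0,1]$. For the last claim, take $\Pi=\mathcal B_g$ and apply Markov's inequality.
\end{proof}

Since $\beta\le\eps K/n$, a very large corpus makes the error bound \emph{smaller}. If $\eps\le1/e$ and $n\ge K\ln(1/\eps)$, the expected error is at most $3\eps$.

For partitions that may depend on $p$, a union bound over Theorem~\ref{thm:all} and \eqref{eq:inn-hall} gives the following.

\begin{corollary}\label{cor:all}
Assume $K$-Sparsity and Regular Facts, and let $\delta\in(\eps,1/2)$ and $L\ge e^5$. With probability at least $1-2\delta$, every partition $\Pi$ satisfies
$g(H)\ge(1-\eps/\delta)\bigl(\Gamma-\tv{g-p^\Pi}\bigr)$.
\end{corollary}

\subsection{A Bound for Every Corpus}

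Once we condition on the corpus, \eqref{eq:heavy} is no longer available, because the posterior may favor distributions with a very frequent unseen fact. We use a different dichotomy. A level set of $g$ with many unseen statements contributes to innovation in any case. A level set with few unseen statements is unlikely to contain an unseen fact. After reweighting $g$, one application of Lemma~\ref{lem:markov} handles both kinds.

\begin{theorem}[Bound for every corpus]\label{thm:every}
Assume $K$-Sparsity and Regular Facts. Fix a corpus $X$ of positive probability, and let $m:=|O|$. For every language model and every $\delta\in(q,1)$,
\[
\Pr\Bigl[g(H)\ge\frac{\delta-q}{\delta+qm}\,\bigl(p(U)-\Mis(g,p)\bigr)\Bigm|X\Bigr]\ge1-\delta.
\]
\end{theorem}
\begin{proof}
If $q=0$ then $p(U)=0$ almost surely and there is nothing to prove. Otherwise put
\[
a:=\frac q\delta\in(0,1),\qquad c:=\frac{1-a}{1+am}=\frac{\delta-q}{\delta+qm}.
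\]
Let $A$ be the union of the level sets of $g$ that meet $F\cap U$. Then
\[
p(U)\le p(A)=p^{\mathcal B_g}(A)\le g(A)+\Mis(g,p),
\]
so it is enough to show that $g(H)\ge c\,g(A)$ with conditional probability at least $1-\delta$.

Call a level set $B$ \emph{small} if $|B\cap U|\le1/a$, and \emph{large} otherwise. Let $U_1$ and $U_2$ be the sets of unseen statements in small and in large level sets, respectively. Both are determined by $X$. Consider a level set $B\subseteq A$.

\noindent\textbf{Case 1: $B$ is small.} Then $c|B|\le c(m+1/a)=1/a-1$. As $g$ is constant on $B$, and $B$ contains an unseen fact,
\[
c\,g(B)\le c|B|\,g(B\cap F\cap U)\le(1/a-1)\,g(B\cap F\cap U).
\]
\noindent\textbf{Case 2: $B$ is large.} Then $|B|/|B\cap U|\le1+am$, so $c\,g(B)\le(1-a)\,g(B\cap U)$.

Summing over $B$ gives $c\,g(A)\le(1/a-1)\,g(F\cap U_1)+(1-a)\,g(U_2)$. Define $w:=g$ on $U_1$ and $w:=ag$ on $U_2$. By \eqref{eq:split},
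\[
g(H)-c\,g(A)\ge g(U_1)+a\,g(U_2)-\frac{g(F\cap U_1)}{a}-g(F\cap U_2)=w(U)-\frac\delta q\,w(F\cap U).
\]
By Lemma~\ref{lem:markov}, the last expression is negative with conditional probability at most $\delta$.
\end{proof}

\begin{corollary}[High-confidence bound]\label{cor:high}
In the setting of Theorem~\ref{thm:every},
\[
\Pr\Bigl[g(H)\ge\frac{p(U)-\Mis(g,p)}{2K-1}\Bigm|X\Bigr]\ge1-\frac K{|U|}.
\]
\end{corollary}
\begin{proof}
We may assume $K<|U|$. Take $\delta=K/|U|$. The coefficient $c$ is decreasing in $q$, and $q\le(K-m)/|U|$. Hence $c\ge1/(K/m+K-m)\ge1/(2K-1)$. This proves the inequality when $p(U)\ge\Mis(g,p)$, and otherwise it is trivial.
\end{proof}

\mparagraph{Comparison with the Earlier Bounds}
The bounds \eqref{eq:kv}--\eqref{eq:ds2} are trivial unless $p(U)-\Mis(g,p)\in[0,1]$. In that case the two estimates
\[
c\ge1-\frac{q(m+1)}{\delta}\qquad\text{and}\qquad c\ge\frac{1-q/\delta}{K+1},
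\]
together with $m\le n$ and $q\le K/|U|$, show that Theorem~\ref{thm:every} implies \eqref{eq:kv} and \eqref{eq:ds1}. Corollary~\ref{cor:high} implies \eqref{eq:ds2}. The assumptions and the conditioning are the same as in \citet{DS}. For constant $\delta$ and small $\eps$, the coefficient of $p(U)$ improves on \eqref{eq:ds1} by a factor of order at least $\min\{K,1/\eps\}$.

Theorem~\ref{thm:main} raises the coefficient all the way to $1$. Like Corollary~\ref{cor:all} and the original statements of Kalai and Vempala, it takes probability over the corpus as well as over $p$. We show next that this is necessary.

\section{Optimality of the Bounds}\label{sec:tight}

To test our bounds we need worlds that satisfy Regular Facts exactly, on every corpus, although some statements are known to be much more frequent than others if they are true. The obstacle is that failing to see such a statement is evidence against it. We cancel this evidence by size-biasing the prior.

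\begin{definition}[Tilted world]
Given weights $\lambda:\Omega\to(0,\infty)$ and integers $1\le K<|\Omega|$ and $n\ge1$, the \emph{tilted world} picks a $K$-element set $F\subseteq\Omega$ with probability proportional to $\lambda(F)^n$, and sets $p(y):=\lambda(y)/\lambda(F)$ for $y\in F$.
\end{definition}

\begin{lemma}\label{lem:tilt}
In the tilted world, given a corpus of size $n$, the set $F$ is uniform among the $K$-element supersets of $O$. In particular, $K$-Sparsity and Regular Facts hold, with $q=(K-|O|)/|U|$.
\end{lemma}
\begin{proof}
The probability of $(F,x_1,\dots,x_n)$ is zero unless $O\subseteq F$. In that case it is proportional to $\lambda(F)^n\prod_i\bigl(\lambda(x_i)/\lambda(F)\bigr)=\prod_i\lambda(x_i)$, which does not depend on $F$.
\end{proof}

\subsection{The Bound for Every Corpus Is Sharp}

\begin{proposition}\label{prop:every-tight}
Let $X$ be a corpus with $m$ distinct statements, where $m<K<|\Omega|$. Let $1\le u\le|U|$ be an integer and let $\eta>0$. There are a tilted world, with $q=(K-m)/|U|$, and a language model such that
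\[
p(U)\ge1-\eta,\qquad\Mis(g,p)\le\eta,\qquad g(U)=\frac u{u+m},\qquad g(H)\le\frac{u-1}{u+m}
\]
hold together with probability at least $1-(1-q)^u$ given $X$. If $K=m+1$, they hold with probability at least $uq$.
\end{proposition}
\begin{proof}
Pick $S\subseteq U$ of size $u$. Let $\lambda$ be $1$ on $S$ and $\eta/K$ elsewhere, and let $g$ be uniform on $O\cup S$. If $F$ meets $S$, then $p(S)\ge1-\eta$, $\Mis(g,p)=p(\Omega\setminus(O\cup S))\le\eta$, and $|H\cap S|\le u-1$. By Lemma~\ref{lem:tilt}, $F\cap U$ is a uniformly random $(K-m)$-element subset of $U$. It misses $S$ with probability at most $(1-q)^u$, and with probability exactly $1-uq$ when $K-m=1$.
\end{proof}

We draw three conclusions.
\begin{enumerate}
\item If $K=m+1$, $u\ge2$ and $\delta<uq$, no coefficient above $(u-1)/(u+m)$ is valid in Theorem~\ref{thm:every}. Ours tends to exactly this value as $\delta\uparrow uq$. For general $K$, the same obstruction applies to all $\delta<uq(1-uq/2)$. Since $g(H)\le(1-1/u)g(U)$ in the example, \eqref{eq:inn-hall} is sharp in the same sense.
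\item Take $m=K/2$ and $u=3$, with $\eps$ small. The bad event has probability greater than $2q=K/|U|$, and on it $g(H)<4/K$. So the order $1/K$ in Corollary~\ref{cor:high} is optimal.
\item Take $m=K/2$ and $u=\lceil1/q\rceil$. With posterior probability at least $1-1/e$, the missing mass is almost $1$, the model is almost calibrated, and $g(H)\le1/(qm)\le4/(\eps K)$. Letting $K\to\infty$ with $\eps$ small and fixed shows that Theorem~\ref{thm:main} cannot hold conditioned on every corpus.
\end{enumerate}

\subsection{The Logarithm Is Necessary}

Write $D:=p(U)-\Mis(g,p)-g(H)$ for the quantity that Theorem~\ref{thm:main} controls, and let $\ell:=\ln(1/\eps)$.

\begin{theorem}[Optimality of the error term]\label{thm:log}
Let $\eta\in(0,1)$ and let $\eps>0$ be sufficiently small in terms of $\eta$. Each of the following holds for some corpus size, some language model, and some $K$-sparse meta-distribution with Regular Facts and $K/|\Omega|\le\eps$.
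\begin{enumerate}
\item[(a)] $\Pr[D\ge(1-\eta)\,\eps\ell]\ge1-\eta$.
\item[(b)] $\Pr[D\ge(1-\eta)\,\eps\ell/\kappa]\ge(1-\eta)\,\kappa e^{-\kappa}$, for any prescribed $\kappa\in[\eps\ell^3,1]$.
\end{enumerate}
\end{theorem}

By (a) and Theorem~\ref{thm:main}, the supremum of $\E[D_+]$ over all such worlds, corpus sizes and models is
\[
(1+o(1))\,\eps\ln(1/\eps)\qquad\text{as }\eps\to0.
\]
The dependence on $\delta$ is right too. For every $\delta\in[\eps\ell^3,1/2]$ there is an example with $\Pr[D\ge\eps\ell/(4\delta)]>\delta$: use (b) with $\kappa=3\delta$ if $\delta\le1/3$, and (a) otherwise. When $\delta\to0$ within this range, taking $\kappa$ slightly above $\delta$ shows that the leading constant in \eqref{eq:main} is optimal.

In the construction, most of the corpus consists of extremely rare facts. The model puts these in one cell with the unseen statements of a known set $R$, whose facts are about as frequent as \eqref{eq:heavy} allows unseen facts to be. Averaging over this cell moves mass from $U$ to $O$ while keeping the model calibrated.

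\begin{proof}
In case (a) set $\kappa:=\ell^3$. Throughout, $o(\cdot)$ refers to $\eps\to0$ and is uniform in $\kappa$. Define
\[
L:=\ell-3\ln\ell,\qquad b:=\lceil\kappa/\eps\rceil\ge\ell^3,\qquad\Lambda:=\frac b\ell,\qquad
\sigma:=\frac{\eps}{1+\eps e^L}=\frac{\eps}{1+\ell^{-3}},
\]
so that $b\sigma=(1+o(1))\kappa$. Let $k_0:=b\sigma$ in case (a), and $k_0:=1$ in case (b). In both cases $k_0\ge1$ and $Lk_0/\Lambda\le\ell^2k_0/b=o(1)$.

Let $\Omega$ be the disjoint union of $R$ and $S$, where $|R|=b$ and $s:=|S|$ will be chosen very large. Put $\lambda:=L$ on $R$, and $\lambda:=\theta:=\Lambda(1+\eps)/(\eps s)$ on $S$.

\mparagraph{Step 1: Poissonization.}
Consider the following experiment. Each $y\in\Omega$ joins $F$ independently with probability $\eps e^{\lambda(y)}/(1+\eps e^{\lambda(y)})$. Each $y\in F$ then occurs in the corpus $n_y\sim\mathrm{Poisson}(\lambda(y))$ times, independently, and $p$ is $\lambda$ normalized on $F$. An outcome $(F,(n_y))$ with $O\subseteq F$ has probability proportional to
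\[
\eps^{|F|}\prod_{y\in\Omega}\frac{\lambda(y)^{n_y}}{n_y!}.
\]
Comparing with the proof of Lemma~\ref{lem:tilt}, conditioning on $|F|=K$ and $\sum_yn_y=n$ gives exactly the tilted world and its corpus, viewed as a multiset.

We will define one language model, and an event $G$ of the required probability on which the corpus is nonempty, $|F|\le\eps|\Omega|$, and $D$ is as large as claimed. This suffices. By averaging, some pair $(K,n)$ has $\Pr[G\mid K,n]\ge\Pr[G]>0$, and such a pair must satisfy $n\ge1$ and $1\le K\le\eps|\Omega|$.

\mparagraph{Step 2: The model.}
Let $h:=|O\cap R|$, $T:=|O\cap S|$ and $k:=|F\cap U\cap R|$. Let $\Pi$ consist of the nonempty sets among
\[
C_1:=O\cap R,\qquad C_2:=(U\cap R)\cup(O\cap S),\qquad C_3:=U\cap S.
\]
Put $\hat v:=(Lh,Lk_0,\Lambda)$ and $W:=\|\hat v\|_1$. The model spreads mass $\hat v_i/W$ uniformly over $C_i$. If $C_2$ or $C_3$ is empty, it outputs the uniform distribution. In either case $g$ depends only on the corpus.

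\mparagraph{Step 3: The event $G$.}
Hold $\eps$ and $\kappa$ fixed and let $s\to\infty$. Then $|F\cap S|/|\Omega|\to\eps/(1+\eps)$ and $\lambda(F\cap S)\to\Lambda$ in probability, while $T$ converges in distribution to $\mathrm{Poisson}(\Lambda)$. Since $\theta\to0$, it follows that
\[
\xi:=\theta T+|\lambda(F\cap C_3)-\Lambda|\to0\quad\text{in probability.}
\]
As $\Lambda\ge\ell^2$, we can therefore choose $s>2\Lambda$ so large that
\[
G_1:=\bigl\{|F\cap S|+b\le\eps|\Omega|,\ \ \xi\le\eps,\ \ |T-\Lambda|\le\Lambda^{2/3}\bigr\}
\]
has probability $1-o(1)$. This event involves only $S$, so it is independent of $(h,k)$. On it $0<T<s$, so the corpus, $C_2$ and $C_3$ are nonempty.

Each $y\in R$ is an unseen fact with probability $\sigma$, so $k\sim\mathrm{Binomial}(b,\sigma)$. Let $G_2:=\{|k-k_0|\le k_0\ell^{-5/4}\}$. In case (a), Chebyshev's inequality gives $\Pr[G_2]\ge1-\ell^{5/2}/k_0=1-o(1)$. In case (b), $G_2=\{k=1\}$ has probability $b\sigma(1-\sigma)^{b-1}=(1+o(1))\kappa e^{-\kappa}$.

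Each $y\in R$ is observed with probability at most $\eps e^L=\ell^{-3}$, so $\E[h\mid k]\le b\ell^{-3}/(1-\sigma)$. By Markov's inequality, $G_3:=\{h\le b\ell^{-5/2}\}$ has probability $1-o(1)$ given any value of $k$. Thus $G:=G_1\cap G_2\cap G_3$ has probability $(1-o(1))\Pr[G_2]$, as required.

\mparagraph{Step 4: The value of $D$ on $G$.}
On $G$ we have $Lh\le b\ell^{-3/2}=o(\Lambda)$, so $W=(1+o(1))\Lambda$. The masses $p(C_i)$ are proportional to the entries of $v:=(Lh,\,Lk+\theta T,\,\lambda(F\cap C_3))$, and
\[
\|v-\hat v\|_1\le L|k-k_0|+\xi\le k_0\ell^{-1/4}+\eps=o(k_0).
\]
Consequently
\[
d:=\tv{g-p^\Pi}=\frac12\Bigl\|\frac v{\|v\|_1}-\frac{\hat v}W\Bigr\|_1\le\frac{\|v-\hat v\|_1}{W}=o(k_0/\Lambda).
\]
Each level set of $g$ is a union of cells of $\Pi$. Coarsening by $\mathcal B_g$ therefore fixes $g$ and maps $p^\Pi$ to $p^{\mathcal B_g}$. It does not increase total variation distance, so $\Mis(g,p)\le d$.

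Now $O=C_1\cup(O\cap S)$. We have $g(C_1)-p(C_1)\ge-d$, and $p(O\cap S)\le\xi/(\Lambda-\xi)=o(k_0/\Lambda)$. Since $|C_2|\le T+b$ and $T/(T+b)=(1+o(1))/\ell$,
\[
g(O\cap S)\ge\frac{Lk_0}{W}\cdot\frac{T}{T+b}=(1+o(1))\frac{k_0}{\Lambda}.
\]
Using $g(H)\le g(U)$, we conclude that
\[
D\ge p(U)-g(U)-d=g(O)-p(O)-d\ge(1-o(1))\frac{k_0}{\Lambda}=(1-o(1))\frac{\ell k_0}{b}.
\]
This is $(1-o(1))\eps\ell$ in case (a), and $(1-o(1))\eps\ell/\kappa$ in case (b).
\end{proof}

\section{Discussion}

\mparagraph{Truth and Frequency}
A model may have no idea whether a claim is true and yet know how often it would be repeated if it were, say because it concerns a famous person. Regular Probabilities, added to Regular Facts, excludes knowledge of this kind about unseen statements. Theorems~\ref{thm:main} and~\ref{thm:log} measure what such knowledge is worth to a calibrated model: an expected shortfall below the missing mass of up to $(1+o(1))\eps\ln(1/\eps)$, and no more.

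\mparagraph{Estimating the Bound}
The Good--Turing estimator \citep{Good}, the fraction of the corpus made up of statements that occur once, is within $\widetilde O(n^{-1/2})$ of $p(U)$ with high probability for every $p$ \citep{MS}. This guarantee is also over the draw of the corpus, so it combines with Theorem~\ref{thm:main} by a union bound. The monofact lower bound of Kalai and Vempala therefore holds on large corpora without Regular Probabilities, with the sparsity term of \eqref{eq:main}.

\section{Conclusion}

Das and Srivastava showed that innovation almost characterizes hallucination. We have shown that under the same two assumptions, calibration forces innovation, and hence hallucination, at the full rate of the missing mass, and we have determined the error in this statement to first order. It remains open whether a bound of the same form holds for prompted generation with arbitrarily dependent facts.

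\appendix

\section{Varying the Regular Facts Assumption}\label{app:regular}

\subsection{A Weaker Assumption}

The two displayed inequalities of Lemma~\ref{lem:markov} hold in any world if we define $q(X):=\max_{y\in U}\Pr[y\in F\mid X]$. With this definition, the proof of Theorem~\ref{thm:every} needs no assumption at all. Likewise, Theorems~\ref{thm:innov} and~\ref{thm:main} and Corollary~\ref{cor:all} hold for any $\eps\in(0,1)$ such that $q(X)\le\eps$ almost surely.

This covers the $r$-Regular Facts condition of \citet{KV}, which requires $\Pr[y\in F\mid X]\le r\,\E[\,|F\cap U|\mid X]/|U|$ for all $y\in U$. Under that condition and $K$-Sparsity, we may take $\eps=rK/|\Omega|$ whenever this is less than $1$.

\subsection{A Stronger Assumption}

The tilted world is built for one corpus size. No example separating the two regularity assumptions can work for all sizes at once.

\begin{proposition}
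If a $K$-sparse meta-distribution satisfies Regular Facts for every corpus size $n\ge0$, then it is invariant under permutations of $\Omega$. In particular, it satisfies Regular Probabilities.
\end{proposition}
\begin{proof}
Fix $y\ne y'$, and let $V$ be the vector of values of $p$ on $\Omega\setminus\{y,y'\}$. Every monomial $f(V)$ is the likelihood of a sample sequence that avoids $y$ and $y'$. Regular Facts thus gives $\E[f(V)\mathbf 1[y\in F]]=\E[f(V)\mathbf 1[y'\in F]]$, where both sides vanish if that sequence has probability zero. Removing the common part,
\[
\E\bigl[f(V)\,\mathbf 1[y\in F,\ y'\notin F]\bigr]=\E\bigl[f(V)\,\mathbf 1[y'\in F,\ y\notin F]\bigr].
\]
A finite measure on a cube is determined by its moments, and on either event $V$ determines $p$. So, for every set $A$ containing exactly one of $y,y'$, the transposition $\pi=(y\ y')$ carries the restriction of $\dworld$ to $\{F=A\}$ onto its restriction to $\{F=\pi(A)\}$.

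The same is trivially true if $A$ contains neither statement. If $A$ contains both and $|A|\le K$, pick $z\notin A$, and realize $\pi$ by moving $y$ to $z$, then $y'$ to $y$, then $z$ to $y'$. Each of these three transpositions is of the kind already treated. Hence $\dworld$ is invariant under all transpositions. Finally, transposing two unseen statements does not change the likelihood of the corpus, which gives Regular Probabilities.
\end{proof}

\section{Proofs Omitted from the Main Text}\label{app:proofs}

We prove Theorem~\ref{thm:all}. Here $p$ is fixed. For $a>0$, let $S_a:=\{y:p(y)\le a/n\}$, and put
\[
\mu_a:=p(S_a),\qquad M_a:=p(S_a\cap U),\qquad Y_a:=|\{i:x_i\in S_a\}|,\qquad P:=\min_\Pi p^\Pi(U).
\]

\begin{lemma}\label{lem:cells}
For $0<a\le L$, we have $P\ge\frac aL\bigl(M_L-\frac an Y_a\bigr)$.
\end{lemma}
\begin{proof}
Since $|S_a\cap O|\le Y_a$, it suffices to show for each cell $B$ of a partition $\Pi$ that
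\[
p^\Pi(B\cap U)\ge\frac aL\Bigl(p(B\cap S_L\cap U)-\frac an\,|B\cap S_a\cap O|\Bigr).
\]
Let $z:=p(B)/|B|$. If $z\ge a/n$, the left side is at least $\frac an|B\cap U|\ge\frac aL\,p(B\cap S_L\cap U)$. If $z<a/n$, then
\[
p^\Pi(B\cap U)=p(B\cap U)-\sum_{x\in B\cap O}(z-p(x))\ge p(B\cap S_L\cap U)-\frac an\,|B\cap S_a\cap O|.
\]
The left side is nonnegative, so the inequality survives multiplying the right side by $a/L\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $a:=(\ln L)/5\ge1$ and $t:=\ln(4/\delta)>1$. If $n<2a$, then $t/n>1/(2a)>a/(5L)$ and so $\Gamma<0$. Assume therefore that $n\ge2a$, and let $\nu:=\E[M_a]=\sum_{y\in S_a}p(y)(1-p(y))^n$. From $1-x\ge e^{-2x}$ on $[0,1/2]$ and from $(1-x)^n\ge1-nx$, respectively,
\begin{equation}\label{eq:nu}
\mu_a\le e^{2a}\nu\qquad\text{and}\qquad\mu_{1/9}\le\tfrac98\nu.
\end{equation}

Each of the following four inequalities fails with probability at most $e^{-t}=\delta/4$:
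\[
Y_a\le2n\mu_a+t,\qquad Y_{1/9}\le2n\mu_{1/9}+t,\qquad M_a\ge\frac\nu2-\frac{at}n,\qquad M_L\ge p(U)-\frac{4e^{-L}}\delta.
\]
The first two follow from Markov's inequality, since a binomial variable $Y$ has $\E[e^Y]\le e^{2\E[Y]}$. The fourth follows from Markov's inequality and \eqref{eq:heavy}. For the third, we use that the indicators $I_y:=\mathbf 1[y\in U]$ are negatively associated, so that $\E\prod_yf_y(I_y)\le\prod_y\E f_y(I_y)$ for nonnegative nonincreasing functions $f_y$ \citep{DR}. With $z_y:=np(y)/a\in[0,1]$ for $y\in S_a$, and using $1-e^{-z}\ge z/2$ on $[0,1]$,
\[
\E\bigl[e^{-nM_a/a}\bigr]\le\prod_{y\in S_a}\Bigl(1-\frac{z_y}2\,\E[I_y]\Bigr)\le e^{-n\nu/(2a)}.
\]
Markov's inequality now gives the third claim.

Suppose all four inequalities hold, and put $Q:=P+t/n$. Lemma~\ref{lem:cells} with parameters $(1/9,a)$, together with \eqref{eq:nu}, gives
\[
P\ge\frac1{9a}\Bigl(\frac\nu2-\frac{at}n-\frac\nu4-\frac t{9n}\Bigr)\ge\frac\nu{36a}-\frac tn.
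\]
Hence $\mu_a\le36ae^{2a}Q$. Lemma~\ref{lem:cells} with parameters $(a,L)$ now gives
\[
\frac aL\,M_L\le P+\frac{a^2}L\Bigl(2\mu_a+\frac tn\Bigr)\le\Bigl(1+\frac{73a^3e^{2a}}{L}\Bigr)Q\le\Bigl(1+\frac{73}{e^3}\Bigr)Q\le5Q,
\]
where we used $L=e^{5a}$ and $a\le e^{a-1}$. Thus $P\ge\frac{a}{5L}M_L-\frac tn\ge\Gamma$.

For optimality, let $L$ be large, and put $\gamma:=L/2$ and $\mu:=e^{-\gamma}$. Let $p$ have $\lfloor n\mu/\ln\gamma\rfloor$ light atoms of mass $(\ln\gamma)/n$, and divide the remaining mass equally among $\lfloor n(1-\mu)/\gamma\rfloor$ heavy atoms. As $n\to\infty$, the unseen fractions of the two classes converge in probability to $1/\gamma$ and $\mu$, by Chebyshev's inequality and the negative correlation of the $I_y$. So $p(U)\to\mu/\gamma+(1-\mu)\mu>\mu/2$.

Put the observed light atoms and the unseen heavy atoms in one cell, and make every other cell a singleton. In the limit, this cell has mass at most $2\mu$, and the fraction of its members that are unseen is at most $(\ln\gamma)/(\gamma-1)$. The limit of $p^\Pi(U)$ is therefore at most
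\[
\frac\mu\gamma+\frac{2\mu\ln\gamma}{\gamma-1}=O\Bigl(\mu\,\frac{\ln L}{L}\Bigr).
\]
For fixed $\delta$ and large $L$ we have $4e^{-L}/\delta=4\mu^2/\delta\le\mu/4$, and $\ln(4/\delta)/n\to0$. Any valid factor is therefore $O((\ln L)/L)$.
\end{proof}

\end{document}
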